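# Sequential Random Distortion Testing With a Vanishing Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential random distortion testing (*Seq*RDT) decides whether the running mean of an arbitrary signal, observed in noise, stays within a tolerance $\tau$ of a model $\xi_0$. Its error guarantees rest on a fixed gap between the hypotheses. We ask how fast this gap may close. For $d$-dimensional Gaussian noise and a gap $\varepsilon_N/\sqrt N$ at time $N$, we give necessary and sufficient conditions for controlling the probabilities of false alarm (PFA) and missed detection (PMD). For nonincreasing $\varepsilon_N$ and $\tau>0$, the condition is $\sum\varepsilon_N^2/N=\infty$ in every dimension, so the gap may be a vanishing fraction of the standard error. For $\tau=0$ and $d\ge2$, the signal can hide by rotating, and the condition becomes $\sum\varepsilon_N^4/N=\infty$. In both cases we find the sharp constant that relates the partial sums to the attainable errors. We also give an algorithm, W-*Seq*RDT, that works for every testable margin when $\tau>0$, and we determine exactly where rules based on the current sample mean alone stop working.**

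***Index Terms*—Sequential testing, random distortion testing, indifference zone, non-stationary signals, minimax detection**

## I. INTRODUCTION

A test that must keep both of its error probabilities small needs some separation between its hypotheses. The designer has to assume this separation in advance, so it is useful to know how little of it suffices.

Random distortion testing (RDT) [1] and its fixed-sample-size version *Block*RDT [2] test whether a signal of unknown distribution is within a tolerance of a model. Khanduri, Pastor, Sharma and Varshney introduced the sequential versions *Seq*RDT [3] and T-*Seq*RDT [4]. The hypotheses in [3] are unusual: they constrain the distance of the running mean from the model at every time, and they constrain nothing else. To control PFA and PMD, the authors assume a constant gap between the two hypotheses. They leave vector observations for future work. Here we ask how fast the gap can shrink, in any dimension.

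Existing methods need a gap larger than the standard error $1/\sqrt N$. Confidence sequences for time-varying means [5] handle gaps of order $\sqrt{\log\log N/N}$. For a fixed i.i.d. sample, the critical order is $1/\sqrt N$ [6], and its dependence on tolerance and dimension is studied in [7]. Sequential testability has been characterized for i.i.d. models [8]. For a zero null, the Gaussian detection radius of a general set is known up to constants in terms of an optimization over priors [9], [10]. To our knowledge, the answer for running-mean constraints has not been determined. Our contributions are as follows.

- We characterize the testable gaps, with no regularity assumption on the gap when $\tau>0$ or $d\ge2$. The gap $N^{-1/2}(\log N)^{-p}$ is testable exactly when $p\le1/2$ if $\tau>0$ or $d=1$. It is testable exactly when $p\le1/4$ if $\tau=0$ and $d\ge2$. The same theorem covers shrinking tolerances.
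- We find the sharp constants that relate the sample size to PFA and PMD, for $\tau>0$ and for $\tau=0$, $d\ge2$.
- We propose W-*Seq*RDT. For $\tau>0$ and the gap $c/\sqrt N$, it attains the optimal exponent of the expected sample size. This exponent changes form at $c=4$.
- We show that rules using only the current sample mean, such as *Seq*RDT with any thresholds and buffer, have the larger critical gap $1/\sqrt{N\log\log N}$.

Several ingredients are classical. Testing convex hypotheses through a closest pair goes back to [11], with sequential versions in [12]. Our alternative is not convex. Least concave majorants appear in related Gaussian problems [13]. Random-sign priors, the resulting fourth powers, and weighted chi-square tests belong to the minimax theory of Ingster and Ermakov [14], [15]. That a larger tolerance can reduce the required gap is known for high-dimensional balls [7]. Our sharp lower bound also needs a signal with a prescribed spectrum whose norm never dips. For this we borrow the idea behind Woodward's theorem on frequency modulation [16].

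Section II formulates the problem. Sections III and IV present the statistic and the algorithm. Section V characterizes testability, Section VI treats sample sizes, and Section VII compares with *Seq*RDT and *Block*RDT. Section VIII concludes.

*Notation:* We write $\langle U\rangle_N=N^{-1}\sum_{n\le N}U_n$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The standard normal cdf is $\Phi$, with $\Phi^c=1-\Phi$ and $\Phi^c(z_\gamma)=\gamma$. For $\gamma<1/2$ we have $0<z_\gamma\le\sqrt{2\log(1/\gamma)}$, and the ratio of the last two quantities tends to one as $\gamma\to0$. The norm and inner product of $L^2(\mathbb R;\mathbb R^d)$ are $\|\cdot\|_2$ and $(\cdot,\cdot)$. We set $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants $C$ may change from line to line.

We use four standard facts.

**(F1)** Hardy's inequality [17]: $\sum_{n\le N}\|\langle x\rangle_n\|^2\le4\sum_{n\le N}\|x_n\|^2$.

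**(F2)** A convex $\sigma$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\sigma^2$ and $\mathbb P[F>\mathbb EF+x\sigma]\le\Phi^c(x)$ for $x\ge0$. These follow from the Poincaré and isoperimetric inequalities [18], since the median of $F$ is at most its mean [19].

**(F3)** The Neyman–Pearson lemma: if $P,P'$ are Gaussian with identity covariance and means at distance $\Delta$, then $P'(E)\le\Phi(\Phi^{-1}(P(E))+\Delta)$ for every event $E$.

**(F4)** Kakutani's theorem [20]: if $P_j$ and $Q_j$ are equivalent for each $j$ and $\sum_jH^2(P_j,Q_j)<\infty$, then the two product measures are equivalent.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

We observe $Y_n=\Xi_n+X_n\in\mathbb R^d$. The $X_n$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the signal $\Xi$, whose law is arbitrary. Given $N_0\in\mathbb N$, tolerances $\tau_N\ge0$ and *margins* $\varepsilon_N\ge0$, we test

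$$
\begin{cases}
\mathcal H_0:\ \forall N\ge N_0,\quad\|\langle\Xi\rangle_N-\xi_0\|\le\tau_N&\text{(a-s)},\\
\mathcal H_1:\ \forall N\ge N_0,\quad\|\langle\Xi\rangle_N-\xi_0\|\ge\tau_N+\varepsilon_N/\sqrt N&\text{(a-s)}.
\end{cases}\tag{1}
$$

A test consists of a stopping time $T$, almost surely finite under both hypotheses, and a decision $\mathcal D\in\{0,1\}$. It has *levels* $(\alpha,\beta)$ if its PFA is at most $\alpha$ for every signal in $\mathcal H_0$ and its PMD is at most $\beta$ for every signal in $\mathcal H_1$. Throughout, $\alpha,\beta\in(0,1/2)$. Problem (1) is *testable* if tests exist for all such levels.

*Remark 1:* The constant gap of [3, Assumption 2.2] corresponds to $d=1$, $\tau_N=\tau^-$ and $\varepsilon_N=(\tau^+-\tau^-)\sqrt N$. We impose no upper bound $\tau_H$ under $\mathcal H_1$. ∎

We take $\xi_0=0$ without loss of generality. When bounding errors from above, we condition on $\Xi$ and treat it as deterministic. Let $S_N$, $W_N$ and $Z_N$ be the partial sums of $\Xi$, $X$ and $Y$. Put $a_N=N\tau_N$ and $A_N=\sqrt N\tau_N$. For a nonnegative sequence $x$, define

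$$
\Sigma(x)=\sum_{k\ge0}\ \max_{e^k\le N<e^{k+1}}x_N^2.\tag{2}
$$

If $x$ is nonincreasing, then $\Sigma(x)=\infty$ if and only if $\sum x_N^2/N=\infty$.

### A. Assumptions

*Assumption 2.1 (Regular tolerance):* The sequence $\tau_N$ is nonincreasing and $N\tau_N$ is nondecreasing.

Every constant tolerance, including zero, satisfies this assumption. The next one is used only for $d=1$.

*Assumption 2.2 (Scalar signals):* Either $\inf_NA_N>0$, or $\varepsilon_N\sqrt N\ge2\sqrt{\log N}$ for all large $N$.

### B. Signals in logarithmic time

Our lower bounds use the following representation. A *profile* is a locally Lipschitz function $f:\mathbb R\to\mathbb R^d$ that vanishes near $-\infty$. It defines a signal through $S_N=\sqrt Nf(\log N)$. The constraints in (1) become $\|f(\log N)\|\le A_N$ and $\|f(\log N)\|\ge A_N+\varepsilon_N$.

Put $Df=f'+f/2$. With $dB$ a standard $d$-dimensional white noise on $\mathbb R$, set

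$$
d\zeta(s)=Df(s)\,ds+dB(s),\qquad Z(t)=\int_{-\infty}^{\log t}e^{s/2}\,d\zeta(s).\tag{3}
$$

Then $Z(t)$ is $\sqrt tf(\log t)$ plus a standard Brownian motion, so $(Z(N))_N$ has the law of $(Z_N)_N$. Every test is therefore a function of $\zeta$. If $T\le N$, it uses $\zeta$ only on $(-\infty,\log N]$.

Let $P_\theta$ be the law of $\zeta$ with drift $\theta$. For $\theta\in L^2$, the Cameron–Martin formula gives $dP_\theta/dP_0=\exp(\zeta(\theta)-\|\theta\|_2^2/2)$, where $\zeta(\theta)=\int\theta\cdot d\zeta$. If the drift is a sum of independent random terms lying in fixed, mutually orthogonal subspaces, then the law of $\zeta$ is a product over these subspaces and their orthogonal complement.

We write $\chi$ for the trapezoid that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is linear in between.

## III. TEST STATISTIC

For a nonnegative sequence $g$ and $N\ge N_0$, define

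$$
\mathcal E_N(g)=\min\Big\{\sum_{i\le N}w_i^2:\ w_1+\dots+w_n\ge g_n\text{ for }N_0\le n\le N\Big\}.\tag{4}
$$

By the Karush–Kuhn–Tucker conditions, the minimizer $w$ has multipliers $\mu_{N_0},\dots,\mu_N\ge0$, which vanish at slack constraints, such that

$$
w_i=\sum_{n=\max(i,N_0)}^N\mu_n,\qquad\sum_n\mu_ng_n=\mathcal E_N(g).\tag{5}
$$

Our statistic weights all past excesses over the tolerance:

$$
\Lambda_N=\sum_{n=N_0}^N\mu_n(\|Z_n\|-a_n)=\sum_{n=N_0}^Nn\mu_n\big(\|\langle Y\rangle_n-\xi_0\|-\tau_n\big).\tag{6}
$$

Unless another $g$ is specified, we take $g_n=\varepsilon_n\sqrt n$ and write $\mathcal E_N$. For a constant gap, only $\mu_N$ is nonzero, and (6) is equivalent to the *Seq*RDT statistic.

*Proposition 3.1:*

(i) For any $g$, $w_1\le\max_{n\le N}g_n/n$.

(ii) For any $g$, if $\Sigma((g_n/\sqrt n)_n)=\infty$, then $\mathcal E_N(g)\to\infty$.

(iii) If $\varepsilon$ is nonincreasing, then $\mathcal E_N=\frac14\sum_{n\le N}\varepsilon_n^2/n+O(1)$.

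*Proof: Proof of statement (i):* If $w\ne0$, let $n$ be the first index with $\mu_n>0$. Then $w_1=\dots=w_n$ and constraint $n$ is tight, so $w_1=g_n/n$.

*Proof of statement (ii):* The sums $h_n=w_1+\dots+w_n$ are nondecreasing, and (F1) gives $4\mathcal E_N(g)\ge\sum_{n\le N}(h_n/n)^2$. Let $e^k\ge N_0$ and $e^{k+2}\le N$, and let $m$ be the maximum of $g_n/\sqrt n$ on $[e^k,e^{k+1})$. The interval $[e^{k+1},e^{k+2})$ contains at least $e^{k+1}$ integers, each with $h_n\ge me^{k/2}$. Together they contribute at least $e^{-3}m^2$. Summing over $k$ proves the claim.

*Proof of statement (iii):* The lower bound follows from (F1) and $h_n\ge g_n$ for $n\ge N_0$. For the upper bound, the vector with entries $\varepsilon_i(\sqrt i-\sqrt{i-1})$ is feasible in (4), and $(\sqrt i-\sqrt{i-1})^2\le1/(4(i-1))$ for $i\ge2$. ∎

*Proposition 3.2:* Let $\Xi$ be deterministic.

(i) For any $g$, $\operatorname{Var}\Lambda_N\le\mathcal E_N(g)$.

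(ii) Let $\tau_n\equiv\tau>0$, $\mathcal E_N>0$ and $b_N=dw_1/(2\tau)$. For every $x>0$,

$$
\begin{aligned}
\text{under }\mathcal H_0:&\quad\mathbb P\big[\Lambda_N>b_N+x\sqrt{\mathcal E_N}\big]\le\Phi^c(x),\\
\text{under }\mathcal H_1:&\quad\mathbb P\big[\Lambda_N\le\mathcal E_N-x\sqrt{\mathcal E_N}\big]\le\Phi^c(x).
\end{aligned}
$$

*Proof:* The statistic is convex in $(X_1,\dots,X_N)$. It is $\sqrt{\mathcal E_N(g)}$-Lipschitz, because $\sum_n\mu_n\|\sum_{i\le n}x_i\|\le\sum_iw_i\|x_i\|$. Hence (F2) gives (i).

Under $\mathcal H_0$, we have $\mathbb E\|Z_n\|\le\sqrt{\tau^2n^2+dn}\le\tau n+d/(2\tau)$. Thus $\mathbb E\Lambda_N\le b_N$, and (F2) gives the first bound.

Under $\mathcal H_1$, choose unit vectors $u_n$ with $u_n\cdot S_n=\|S_n\|$. Then $\|Z_n\|\ge a_n+g_n+u_n\cdot W_n$, so (5) yields

$$
\Lambda_N\ge\mathcal E_N+\sum_iX_i\cdot\sum_{n\ge\max(i,N_0)}\mu_nu_n.
$$

The last term is centered Gaussian with variance at most $\sum w_i^2=\mathcal E_N$. ∎

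## IV. ALGORITHM: W-*Seq*RDT

Let $\tau_n\equiv\tau>0$ and $\Sigma(\varepsilon)=\infty$. The weighted algorithm W-*Seq*RDT inspects the data at the times $N_j=\min\{N\ge N_0:\mathcal E_N\ge j\}$, $j\ge1$. Set $\alpha_j=\alpha/(j(j+1))$, $\beta_j=\beta/(j(j+1))$ and

$$
\lambda_H(j)=b_{N_j}+z_{\alpha_j}\sqrt{\mathcal E_{N_j}},\qquad\lambda_L(j)=\mathcal E_{N_j}-z_{\beta_j}\sqrt{\mathcal E_{N_j}}.\tag{7}
$$

At inspection $j$, it decides $\mathcal H_1$ if $\Lambda_{N_j}>\lambda_H(j)$. Otherwise, it decides $\mathcal H_0$ if $\Lambda_{N_j}\le\lambda_L(j)$, and continues if not. With $\mathcal E_N$ in the role of time, this is the boundary shape of Schwarz [21].

*Theorem 4.1:* W-*Seq*RDT has levels $(\alpha,\beta)$ and a bounded stopping time.

*Proof:* The levels follow from Proposition 3.2 and a union bound. We have $b_N\le d\sqrt{\mathcal E_N}/(2\tau)$, $\mathcal E_{N_j}\ge j$ and $z_{\alpha_j}+z_{\beta_j}=o(\sqrt j)$. Hence $\lambda_L(j)\ge\lambda_H(j)$ for some deterministic $j$, where a decision is forced. ∎

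## V. ANALYSIS: PFA AND PMD

Define the *effective margin*

$$
\eta_N=\varepsilon_N\min\{1,\ A_N+\varepsilon_N\}.\tag{8}
$$

*Theorem 5.1 (Testability):* Let Assumption 2.1 hold.

(i) If $d\ge2$, then (1) is testable if and only if $\Sigma(\eta)=\infty$.

(ii) If $d=1$ and Assumption 2.2 holds, then (1) is testable if and only if $\Sigma(\varepsilon)=\infty$.

In particular, the criterion is $\Sigma(\varepsilon)=\infty$ for a constant $\tau>0$ and any $d$. It is $\Sigma(\varepsilon^2)=\infty$ for $\tau=0$ and $d\ge2$.

*Proof: Sufficiency in (i):* This part holds for all $d\ge1$. The function $\psi(r)=\mathbb E\|r\mathbf e_1+X_1\|$ is smooth, even and convex. Differentiating the Gaussian density gives $\psi''(0)=\operatorname{Cov}(\|X_1\|,\|X_1\|^2)/d>0$. Hence $\psi'(r)\ge c_d\min(1,r)$ for $r\ge0$ and some $c_d>0$. It follows that

$$
\tilde g_n:=\sqrt n\,[\psi(A_n+\varepsilon_n)-\psi(A_n)]\ge\sqrt n\,\frac{\varepsilon_n}2\,\psi'\Big(A_n+\frac{\varepsilon_n}2\Big)\ge\frac{c_d}4\sqrt n\,\eta_n.
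$$

By Proposition 3.1(ii), $\mathcal E_N(\tilde g)\to\infty$. Form (6) with the multipliers of $\tilde g$, and put $m=\sum_n\mu_n(\sqrt n\psi(A_n)-a_n)$. Since $\mathbb E\|Z_n\|=\sqrt n\psi(\|S_n\|/\sqrt n)$, we have $\mathbb E\Lambda_N\le m$ under $\mathcal H_0$ and $\mathbb E\Lambda_N\ge m+\mathcal E_N(\tilde g)$ under $\mathcal H_1$. By Proposition 3.2(i) and Chebyshev's inequality, the midpoint threshold has both errors at most $4/\mathcal E_N(\tilde g)$.

*Necessity in (i):* Suppose that $\Sigma(\eta)<\infty$. Let $a(t)$ interpolate the $a_N$ linearly, with $a(0)=0$, and put $A(s)=e^{-s/2}a(e^s)$. Assumption 2.1 gives $0\le a'(t)\le a(t)/t$, so $|A'|\le A/2$ almost everywhere. Set

$$
m_k=\max_{e^k\le N<e^{k+1}}\varepsilon_N,\qquad\bar\varepsilon(s)=\sum_{k\ge0}m_k\chi(s-k),
$$

so that $\bar\varepsilon(\log N)\ge\varepsilon_N$. For $j\ge0$, let $\phi_j(s)$ be $\cos(\pi(s-j)/2)\mathbb 1_{[j-1,j+1]}(s)$, multiplied by $\mathbf e_1$ for even $j$ and by $\mathbf e_2$ for odd $j$. With independent uniform signs $\sigma_j$, the vector $\sum_j\sigma_j\phi_j(s)$ has norm one for every $s\ge0$. Thus the profiles

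$$
f_0=A\sum_j\sigma_j\phi_j,\qquad f_1=(A+\bar\varepsilon)\sum_j\sigma_j\phi_j
$$

satisfy $\mathcal H_0$ and $\mathcal H_1$, respectively.

Their drifts are $\sum\sigma_jv_j$ and $\sum\sigma_j\tilde v_j$, where $v_j=D(A\phi_j)$ and $\tilde v_j=D((A+\bar\varepsilon)\phi_j)$. Terms with different indices have either orthogonal directions or essentially disjoint supports. The two laws of $\zeta$ are therefore products over the same subspaces. With $M_j=\max_{|k-j|\le2}m_k$, we have

$$
\|v_j\|_2\le CA(j),\qquad\|\tilde v_j-v_j\|_2\le CM_j.
$$

By Lemma A.1, the squared Hellinger distance between the $j$th factors is at most $CM_j^2\min\{1,A(j)+M_j\}^2$. Now $M_j=\varepsilon_N$ for some $N$ with $|\log N-j|\le3$, and then $A(j)\le e^{3/2}A_N$. The bound is thus at most $C\eta_N^2$, and its sum over $j$ is at most $C\Sigma(\eta)$.

By (F4), the two laws are equivalent. Their total variation distance is then less than one, so PFA + PMD is bounded away from zero over all tests.

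*Necessity in (ii):* Take a profile $f_0$ equal to $A$ on $[0,\infty)$, and let $f_1=f_0+\bar\varepsilon$. They satisfy $\mathcal H_0$ and $\mathcal H_1$. Since $\|D\bar\varepsilon\|_2^2\le C\Sigma(\varepsilon)$, their laws are equivalent when $\Sigma(\varepsilon)<\infty$.

*Sufficiency in (ii):* If $\inf A_N>0$, then $\eta$ is comparable to $\varepsilon$ and the first part applies. Otherwise, increase $N_0$ until $g_n\ge2\sqrt{\log n}>0$ for all $n\ge N_0$. This only enlarges the hypotheses. At time $N$, decide $\mathcal H_1$ exactly when

$$
|Y_{n+1}|>a_n+a_{n+1}+2\sqrt{\log n}\ \text{ for some }N_0\le n<N,\quad\text{or}\quad\Big|\sum_n\mu_nZ_n\Big|>\sum_n\mu_na_n+\frac{\mathcal E_N}2.
$$

Outside an event of probability at most $\sum_{n\ge N_0}n^{-2}+4/\mathcal E_N$, we have $|X_{n+1}|<2\sqrt{\log n}$ for all $n\ge N_0$ and $|\sum\mu_nW_n|<\mathcal E_N/2$. Under $\mathcal H_0$, neither condition then holds. Under $\mathcal H_1$, a sign change between $S_n$ and $S_{n+1}$ gives $|\Xi_{n+1}|\ge a_n+a_{n+1}+4\sqrt{\log n}$, which triggers the first condition. If there is no sign change in $[N_0,N]$, then $|\sum\mu_nS_n|\ge\sum\mu_na_n+\mathcal E_N$, which triggers the second. Take $N_0$, and then $N$, large. ∎

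*Example 1:* Let $\varepsilon_N=(1+\log N)^{-p}$ and $\tau_N=N^{-1/2}(1+2q+\log N)^{-q}$, with $p,q\ge0$. Both assumptions hold. For $d=1$, the problem is testable exactly when $p\le1/2$. For $d\ge2$, it is testable exactly when $p+\min(p,q)\le1/2$. The difference arises because the complement of a ball is connected only when $d\ge2$. A scalar signal must jump to change its direction, whereas a vector signal can turn slowly. ∎

## VI. ANALYSIS: SAMPLE SIZE

Let $N^*$ be the least $N$ for which some test with levels $(\alpha,\beta)$ has $T\le N$. Put $z=z_\alpha+z_\beta$.

### A. Positive tolerance

*Theorem 6.1:* Let $\tau_n\equiv\tau>0$ and $N\ge N_0$. A test with levels $(\alpha,\beta)$ and $T\le N$ exists if $\mathcal E_N\ge z^2+2b_N$, and only if $\mathcal E_N\ge z^2$. If $\varepsilon$ is nonincreasing and $\Sigma(\varepsilon)=\infty$, then, uniformly in $\alpha$ and $\beta$,

$$
\frac14\sum_{n\le N^*}\frac{\varepsilon_n^2}n=z^2+O(1).
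$$

*Proof:* The sufficient condition gives $z\sqrt{\mathcal E_N}\le(z^2+\mathcal E_N)/2\le\mathcal E_N-b_N$. By Proposition 3.2, comparing $\Lambda_N$ with $b_N+z_\alpha\sqrt{\mathcal E_N}$ then gives the required levels.

For necessity, apply (F3) to the signals $\tau\mathbf e_1$ and $(\tau+w_n)\mathbf e_1$, $n\le N$. They extend to signals in $\mathcal H_0$ and $\mathcal H_1$, and their distance is $\sqrt{\mathcal E_N}$. The last claim follows from Proposition 3.1(i) and (iii). ∎

### B. Zero tolerance

*Theorem 6.2:* Let $\tau_n\equiv0$ and $d\ge2$. Let $\varepsilon_n$ be nonincreasing with limit zero, and suppose that $\sum\varepsilon_n^4/n=\infty$. As $z\to\infty$,

$$
\frac1{4d}\sum_{n\le N^*}\frac{\varepsilon_n^4}n=(1+o(1))\,z^2.
$$

*Proof:* Write $\mathcal J_N=(4d)^{-1}\sum_{n\le N}\varepsilon_n^4/n$.

*Upper bound:* Fix $M\ge N_0$ with $\delta:=8\varepsilon_M^2<1$. Set

$$
\Gamma=\sum_{n=M}^N\frac{\varepsilon_n^4}n,\qquad V=\sum_{n=M}^N\varepsilon_n^2\Big(\|\langle Y\rangle_n\|^2-\frac dn\Big).
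$$

Then $V=Y^{\mathsf T}KY-\operatorname{tr}K$ for a positive semidefinite matrix $K$ on $\mathbb R^{dN}$. By (F1), its eigenvalues are at most $\delta/2$. Moreover,

$$
\operatorname{tr}K^2=d\sum_{m,n=M}^N\frac{\varepsilon_m^2\varepsilon_n^2}{\max(m,n)^2}\le d\sum_{n=M}^N\varepsilon_n^4\sum_{m\ge1}\frac1{\max(m,n)^2}\le2d\Gamma.
$$

We have $\Xi^{\mathsf T}K\Xi=0$ under $\mathcal H_0$ and $\Xi^{\mathsf T}K\Xi\ge\Gamma$ under $\mathcal H_1$. For $G\sim\mathcal N(x,1)$ and $|u|<1/2$,

$$
\log\mathbb Ee^{u(G^2-1)}=\frac{ux^2}{1-2u}-u-\frac12\log(1-2u)\le\frac{ux^2}{1-2u}+\frac{u^2}{1-2|u|}.
$$

Diagonalize $K$ and put $\sigma^2=4d\Gamma/(1-\delta)$. For $0\le t\le1$, we obtain

$$
\log\mathbb Ee^{tV}\le\frac{\sigma^2t^2}2\ \text{ under }\mathcal H_0,\qquad\log\mathbb Ee^{-tV}\le-\frac{t\Gamma}{1+\delta}+\frac{\sigma^2t^2}2\ \text{ under }\mathcal H_1.
$$

Let $x_\gamma=\sqrt{2\log(1/\gamma)}$, and suppose that

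$$
\Gamma\ge4d\,\frac{(1+\delta)^2}{1-\delta}(x_\alpha+x_\beta)^2.
$$

Then $x_\alpha,x_\beta\le\sigma$ and $\sigma(x_\alpha+x_\beta)\le\Gamma/(1+\delta)$. Chernoff bounds with $t=x_\alpha/\sigma$ and $t=x_\beta/\sigma$ show that deciding $\mathcal H_1$ when $V>\sigma x_\alpha$ has levels $(\alpha,\beta)$. Now $x_\alpha+x_\beta\sim z$, $\Gamma=4d\mathcal J_N-O(1)$, and $\mathcal J_N$ has bounded increments. Letting $z\to\infty$ and then $M\to\infty$ gives $\limsup\mathcal J_{N^*}/z^2\le1$.

*Lower bound:* We build a signal that rotates at a random frequency in a random plane, and redraw both from time to time. Fix $\ell>6$ and $\Omega>0$. Let $\omega$ have density $(\omega^2+1/4)^{-2}/C_\Omega$ on $[-\Omega,\Omega]$. The normalizing constant $C_\Omega$ tends to $4\pi$ as $\Omega\to\infty$. Independently, let $u,v$ be a uniformly random orthonormal pair in $\mathbb R^d$. Define a continuous function $F$, supported on $[0,\ell]$, as follows.

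- On $[3,\ell-3]$, $F(s)=u\cos\omega s+v\sin\omega s$.
- On $[0,2]$ and $[\ell-2,\ell]$, $F(s)=\min(s,\ell-s,1)\,\mathbf e_2$.
- On the two remaining intervals, $F$ follows shortest arcs of the unit sphere at constant speed.

For $s,s'\in[3,\ell-3]$, the identities $\mathbb Euu^{\mathsf T}=\mathbb Evv^{\mathsf T}=I_d/d$ and $\mathbb Euv^{\mathsf T}=0$ give

$$
\mathbb E[DF(s)DF(s')^{\mathsf T}]=\frac{R(s-s')}dI_d,\qquad R(r)=\mathbb E[(\omega^2+1/4)\cos\omega r].
$$

By Plancherel's theorem, $\int_{\mathbb R}R^2=2\pi/C_\Omega$. Let $\tilde F$ be an independent copy of $F$. The contribution of $[3,\ell-3]$ to $(DF,D\tilde F)$ has second moment

$$
\frac1d\iint_{[3,\ell-3]^2}R(s-s')^2\,ds\,ds'\le\frac{2\pi\ell}{dC_\Omega}.
$$

The rest of $[0,\ell]$ has length $6$, and $\|DF\|\le\pi+1/2<4$ there. By Minkowski's inequality,

$$
\mathbb E(DF,D\tilde F)^2\le\Big(\sqrt{2\pi\ell/(dC_\Omega)}+96\Big)^2.\tag{9}
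$$

Take independent copies $F_k$ of $F$ and independent uniform signs $\sigma_k,\sigma_k'$. With $\rho_k=\varepsilon_{\lceil e^{k\ell-2}\rceil}$, set

$$
f(s)=\sum_{k\ge0}\rho_k\big[\sigma_kF_k(s-k\ell)+\sigma_k'\chi(s-k\ell)\mathbf e_1\big].
$$

Wherever a trapezoid overlaps some $F_k$, the latter is parallel to $\mathbf e_2$. Hence all the pieces are pointwise orthogonal, and their drifts lie in fixed orthogonal subspaces. It also follows that $\|f(s)\|\ge\rho_k$ on $[k\ell-1,(k+1)\ell-1]$, so $f$ satisfies $\mathcal H_1$.

A test with $T\le N$ sees only the pieces with $k\ell-2\le\log N$. By monotonicity, the sum over these $k$ satisfies

$$
\ell\sum_k\rho_k^4\le\int_{-\ell-2}^{\log N}\varepsilon_{\lceil e^s\rceil}^4\,ds\le4d\mathcal J_N+(\ell+2)\varepsilon_1^4.
$$

Apply Lemma A.2 to the drifts of these pieces, and call the resulting quantity $J_N$. The norms of the drifts are at most $C\rho_k$, where $C$ depends on $\ell$ and $\Omega$, and $\rho_k\to0$. Using (9) and $\|D\chi\|_2^2\le9$, we get

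$$
\limsup_{N\to\infty}\frac{J_N}{\mathcal J_N}\le\frac{2d}\ell\Big[\Big(\sqrt{2\pi\ell/(dC_\Omega)}+96\Big)^2+81\Big].
$$

The right side tends to one as $\ell,\Omega\to\infty$. The lemma gives $z\le\sqrt{pJ_{N^*}}+C_p$ for every $p\in(1,2]$, so in particular $N^*\to\infty$. Letting $z\to\infty$, and then $\ell,\Omega\to\infty$ and $p\to1$, yields $\liminf\mathcal J_{N^*}/z^2\ge1$. ∎

### C. Expected sample size

Let $\bar T(\alpha)$ be the infimum, over tests with levels $(\alpha,\alpha)$, of the supremum of $\mathbb ET$ over signals in $\mathcal H_0$ or $\mathcal H_1$.

*Theorem 6.3:* Let $\tau_n\equiv\tau>0$, $\varepsilon_n\equiv c>0$ and $\alpha=\beta\to0$. Then $N^*=\alpha^{-32/c^2+o(1)}$ and

$$
\bar T(\alpha)=\alpha^{-\kappa(c)+o(1)},\qquad\kappa(c)=\begin{cases}32/c^2-1,&c\le4,\\8/(c^2-8),&c\ge4.\end{cases}
$$

W-*Seq*RDT attains this exponent.

*Proof:* The claim on $N^*$ follows from Theorem 6.1. Put $L=\log(1/\alpha)$. Elementary calculus gives

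$$
\kappa(c)=\max_{1\le x\le2}\big[8x^2/c^2-(x-1)^2\big].\tag{10}
$$

*Upper bound:* By Proposition 3.1, $b_N$ is bounded and $\log N_j=4j/c^2+O(1)$. Uniformly for $j\le9L$, we have $z_{\alpha_j}=(1+o(1))\sqrt{2L}$. The thresholds (7) therefore cross by inspection $(8+o(1))L$.

The event $[T>N_j]$ requires $\lambda_L(j)<\Lambda_{N_j}\le\lambda_H(j)$. Write $j=2Lx^2$. Under either hypothesis, Proposition 3.2 gives

$$
\mathbb P[T>N_j]\le\exp\big(-L\max(x-1,0)^2+o(L)\big),
$$

uniformly for $j\le9L$. Hence $\mathbb ET\le N_1+\sum_jN_{j+1}\mathbb P[T>N_j]\le e^{\kappa(c)L+o(L)}$.

*Lower bound:* Fix $x\in(1,2)$ and $N=\lceil e^{8Lx^2/c^2}\rceil$. For $\lambda\in[0,1]$, let $\mathbb P_\lambda$ correspond to $S_n=(\tau n+\lambda c\sqrt n)\mathbf e_1$. The endpoints $\lambda=0,1$ satisfy $\mathcal H_0,\mathcal H_1$. Their distance $\Delta$ over the first $N$ samples satisfies $\Delta^2=2Lx^2+O(1)$.

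For small $\alpha$, we can choose $\lambda$ with $(1-\lambda)\Delta=z_\alpha-1$, and then $\lambda\Delta\le z_\alpha-1$. By (F3), each of the events $[T\le N,\mathcal D=0]$ and $[T\le N,\mathcal D=1]$ has $\mathbb P_\lambda$-probability at most $\Phi(-1)$. Thus $\mathbb P_\lambda[T>N]\ge1/2$. Another use of (F3) gives

$$
\mathbb P_0[T>N]\ge\Phi^c(\lambda\Delta)=e^{-L(x-1)^2+o(L)}.
$$

Multiplying by $N$ and using (10) completes the proof. ∎

## VII. COMPARISON: W-*Seq*RDT, *Seq*RDT AND *Block*RDT

*Block*RDT uses a single sample mean $\langle Y\rangle_N$, so by (F3) it needs $\varepsilon_N\ge z$. Call a test *memoryless* if its action at time $N$ (decide $\mathcal H_0$, decide $\mathcal H_1$, or continue) depends only on $N$ and $\langle Y\rangle_N$. *Seq*RDT is memoryless for every choice of thresholds, buffer and truncation time.

*Theorem 7.1 (Memoryless tests):* Let $\tau_n\equiv\tau>0$ and let $\varepsilon$ be nonincreasing. Memoryless tests exist for all levels if and only if

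$$
\limsup_{N\to\infty}\varepsilon_N\sqrt{\log\log N}=\infty.
$$

*Proof:* See Appendix B. ∎

Table I summarizes the results. For $\tau>0$ and the gap $1/\sqrt{N\log N}$, W-*Seq*RDT attains all levels, and no tuning of *Seq*RDT does.

| Setting | Tests allowed | Critical order of the gap |
|---|---|---|
| $\tau>0$ | One sample mean | $N^{-1/2}$ |
| $\tau>0$ | Memoryless | $N^{-1/2}(\log\log N)^{-1/2}$ |
| $\tau>0$, or $\tau=0$ and $d=1$ | All | $N^{-1/2}(\log N)^{-1/2}$ |
| $\tau=0$ and $d\ge2$ | All | $N^{-1/2}(\log N)^{-1/4}$ |

TABLE I: Critical gaps. Theorems 5.1 and 7.1 give the exact criteria.

## VIII. CONCLUSION

We determined how fast the gap in sequential random distortion testing may close under Gaussian noise. Because the hypotheses constrain every running mean, evidence accumulates across time scales, and gaps below the standard error remain testable. A vector signal can conceal part of this evidence by rotating, unless the tolerance is large enough to reveal its direction. Near the critical gaps, the required sample sizes are very large, as Section VI quantifies. We have not treated the scalar case without Assumption 2.2, or the sharp constant for zero tolerance and a constant margin.

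## APPENDIX A: USEFUL LEMMAS

*Lemma A.1:* For $v,\tilde v\in L^2$, put $Q_v=(P_v+P_{-v})/2$ and $r=\max(\|v\|_2,\|\tilde v\|_2)$. Then

$$
H^2(Q_v,Q_{\tilde v})\le C\|v-\tilde v\|_2^2\min(1,r)^2.
$$

*Proof:* Joint convexity gives $H^2(Q_v,Q_{\tilde v})\le H^2(P_v,P_{\tilde v})\le\|v-\tilde v\|_2^2/4$. This settles the case $r\ge1$.

Let $r<1$. The density $q_v=dQ_v/dP_0=e^{-\|v\|_2^2/2}\cosh\zeta(v)$ is at least $e^{-1/2}$, and $\mathbb E_0q_vq_{\tilde v}=\cosh(v,\tilde v)$. Therefore

$$
e^{-1/2}H^2(Q_v,Q_{\tilde v})\le\mathbb E_0(q_v-q_{\tilde v})^2=\sum_{m\ge1}\frac{\|v^{\otimes2m}-\tilde v^{\otimes2m}\|^2}{(2m)!}.
$$

By telescoping, $\|v^{\otimes2m}-\tilde v^{\otimes2m}\|\le2m\,r^{2m-1}\|v-\tilde v\|_2$. Summing gives the result. ∎

*Lemma A.2:* Let $\theta_1,\dots,\theta_m$ be independent, symmetrically distributed elements of fixed orthogonal subspaces of $L^2$, with $\|\theta_k\|_2\le r_k$. With $\tilde\theta_k$ an independent copy of $\theta_k$, put

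$$
J=\frac12\sum_ke^{5r_k^2/2}\,\mathbb E(\theta_k,\tilde\theta_k)^2.
$$

Suppose that a test of drift $0$ against the random drift $\sum\theta_k$ has errors at most $\alpha$ and $\beta$. Then, for every $p\in(1,2]$, we have $z_\alpha+z_\beta\le\sqrt{pJ}+C_p$, where $C_p$ depends only on $p$.

*Proof:* The likelihood ratio is $\prod_k(1+U_k)$, where $1+U_k$ is the average of $e^{-\|\theta_k\|_2^2/2}\cosh\zeta(\theta_k)$ over $\theta_k$. Under $P_0$, the $U_k$ are independent and centered, and

$$
1+U_k\ge e^{-r_k^2/2},\qquad\mathbb E_0U_k^2=\mathbb E\cosh(\theta_k,\tilde\theta_k)-1\le\tfrac12e^{r_k^2}\,\mathbb E(\theta_k,\tilde\theta_k)^2.
$$

For $\lambda\in[0,1]$, let $\Pi_\lambda$ have density $\prod_k(1+\lambda U_k)$. For $i\in\{0,1\}$, the function $u\mapsto(1+\lambda u)^p(1+iu)^{1-p}$ has second derivative

$$
p(p-1)(\lambda-i)^2(1+\lambda u)^{p-2}(1+iu)^{-p-1}.
$$

When $1+u\ge e^{-r_k^2/2}$, this is at most $p(p-1)(\lambda-i)^2e^{3r_k^2/2}$. Taylor's formula and independence give

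$$
\int\Big(\frac{d\Pi_\lambda}{d\Pi_i}\Big)^pd\Pi_i\le\exp\Big(\frac{p(p-1)}2(\lambda-i)^2J\Big).
$$

By continuity, some $\lambda$ has $\Pi_\lambda[\mathcal D=1]=1/2$. Hölder's inequality with $i=0$ yields $2^{-p}\le\alpha^{p-1}\exp(p(p-1)\lambda^2J/2)$. Hence

$$
z_\alpha\le\sqrt{2\log(1/\alpha)}\le\lambda\sqrt{pJ}+\sqrt{2p\log2/(p-1)}.
$$

Taking $i=1$ gives the same bound for $z_\beta$, with $1-\lambda$ in place of $\lambda$. Adding the two bounds completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 7.1

*Sufficiency:* The test waits for a rare excursion, an idea used by Cover for finite-memory testing [22]. Let $N\to\infty$ along a sequence with $\varepsilon_N\sqrt{\log\log N}\to\infty$. Put

$$
K=\lfloor\sqrt{\log_2N}\rfloor,\qquad y=\sqrt{\log K},\qquad h=\min(1,\varepsilon_N),
$$

so that $yh\to\infty$. Let $n_0=0$ and $n_k=2^{Kk}\le N$ for $1\le k\le K$. At time $n_k$, compute $V_k=\sqrt{n_k}(\|\langle Y\rangle_{n_k}\|-\tau)-h/2$. Decide $\mathcal H_1$ if $V_k>y$, and $\mathcal H_0$ if $V_k<-y$. If no decision has been made after inspection $K$, decide $\mathcal H_0$.

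Choose unit vectors $u_k$ with $u_k\cdot S_{n_k}=\|S_{n_k}\|$. The variables

$$
G_k=u_k\cdot(W_{n_k}-W_{n_{k-1}})/\sqrt{n_k-n_{k-1}}
$$

are i.i.d. standard normal. With probability at least $1-d/K$, we have $\|W_{n_k}\|\le K\sqrt{n_k}$ for all $k$. On this event, $u_k\cdot W_{n_k}/\sqrt{n_k}=G_k+O(K2^{-K/2})$. For large $K$ and $n=n_k$, we also have $\|W_n\|\le\tau n/2$. Under $\mathcal H_0$, convexity in $\|S_n\|\in[0,\tau n]$ then gives

$$
\|Z_n\|\le\|\tau nu_k+W_n\|\le\tau n+u_k\cdot W_n+K^2/(2\tau).
$$

Under $\mathcal H_1$, $\|Z_n\|\ge\tau n+h\sqrt n+u_k\cdot W_n$. Since $h\ge1/y$ eventually, we obtain $V_k\le G_k-h/4$ under $\mathcal H_0$ and $V_k\ge G_k+h/4$ under $\mathcal H_1$.

On the same event, a false alarm requires some $G_k>y+h/4$ before any $G_k<-y+h/4$. A miss requires the mirror image of this, or that no $G_k$ exceeds $y$. Both error probabilities are thus at most

$$
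\frac dK+\frac{\Phi^c(y+h/4)}{\Phi^c(y-h/4)}+(1-\Phi^c(y))^K\le\frac dK+e^{-yh/2}+e^{-K\Phi^c(y)},
$$

which tends to zero.

*Necessity:* Suppose that the upper limit is finite. For $j\ge0$, put $t_j=C/\sqrt{\log(j+2)}$, with $C$ so large that $t_j\ge\varepsilon_N$ whenever $|\log N-j|\le1$. Let $\varphi_j(s)=t_j\max(1-|s-j|,0)\,\mathbf e_1$. Take a profile $f_0$ equal to $\tau e^{s/2}\mathbf e_1$ for $s\ge0$, and set

$$
f_1=f_0+\sum_{j\text{ even}}\varphi_j,\qquad f_2=f_1+\sum_{j\text{ odd}}\varphi_j.
$$

Then $f_0$ satisfies $\mathcal H_0$ and $f_2$ satisfies $\mathcal H_1$. We prove the following claim for $i\in\{0,1\}$ and $\gamma\in(0,1)$.

*If a memoryless test stops and decides $\mathcal H_1$ with probability at least $\gamma$ under $f_{i+1}$, then it does so with probability at least $\gamma'$ under $f_i$, where $\gamma'>0$ does not depend on the test.*

Two applications, starting from $\gamma=1/2$, bound the PFA away from zero.

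Number the intervals $[j-1,j+1)$ with $j\equiv i\pmod 2$ by $k=1,2,\dots$. They cover $[0,\infty)$. The values of $Z(e^s)$ at their endpoints have the same joint law under $f_i$ and $f_{i+1}$. Given these values, the paths on different intervals are independent. On interval $k$, the two conditional laws are Brownian bridge laws that differ by a Cameron–Martin shift of norm $\Delta_k=\|D\varphi_j\|_2\le C/\sqrt{\log(k+1)}$.

Let $\pi,\pi'$ be the two conditional probabilities of an event on interval $k$, in either order. Truncating the likelihood ratio gives $\pi'\le e^{\Delta_kx+\Delta_k^2/2}\pi+\Phi^c(x)$ for $x>0$. Take $\delta=\gamma/16$ and $x=\sqrt{2\log(k^2/\delta)}$. Then $\Delta_kx$ is bounded in $k$. Hence there is a constant $R\ge1$, independent of $k$, of the endpoint values and of the test, such that

$$
\pi'\le R\pi+\delta/k^2.\tag{11}
$$

Since the test is memoryless, each interval has an outcome determined by its own path: the first decision prescribed in that interval, or no decision. Let $p_k$ and $c_k$ be the conditional probabilities of the outcomes "$\mathcal H_1$" and "no decision" under $f_i$. The conditional probability of deciding $\mathcal H_1$ is

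$$
q=\sum_kp_k\prod_{l<k}c_l.
$$

Define $p_k',c_k',q'$ in the same way under $f_{i+1}$.

Since $\mathbb Eq'\ge\gamma$, we have $q'\ge\gamma/2$ with probability at least $\gamma/2$. Fix endpoint values for which this holds. Let $K$ be the first index at which the partial sums of the series for $q'$ reach $\gamma/4$. Then $\sum_{k\le K}p_k'\ge\gamma/4$. The terms from $K$ onward sum to at least $\gamma/4$, so $\prod_{l<K}c_l'\ge\gamma/4$. By (11),

$$
\sum_{k\le K}p_k\ge\frac\gamma{8R},\qquad c_l\ge\frac\gamma{8R}\ \ (l<K),\qquad\sum_{l<K}(1-c_l)\le R\log\frac4\gamma+1.
$$

Using $\log(1/c)\le(1-c)/c$, we conclude that

$$
q\ge\Big(\sum_{k\le K}p_k\Big)\prod_{l<K}c_l\ge\frac\gamma{8R}\exp\Big(-\frac{8R}\gamma\Big(R\log\frac4\gamma+1\Big)\Big).
$$

Averaging over the endpoint values proves the claim. ∎
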